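\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\conf}{\operatorname{conf}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}

\begin{document}

\title{Gated Games without Bad Equilibria:\\ Benign Landscapes are Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The units of a rectifier network trained by backpropagation are no-regret players, so their play approaches a coarse correlated equilibrium. An equilibrium, however, need not predict anything. This paper determines when having no regret locally can force a network to learn globally. The main result is that every efficient statistical query algorithm can be compiled, using only unlabeled data, into a polynomial-size rectifier network in which \emph{every} approximate equilibrium is nearly as accurate as the algorithm. In particular the loss has no bad critical points, and any no-regret optimizer succeeds from any initialization. Earlier universality theorems for deep learning follow gradient descent from a prepared starting point, whereas ours controls the whole landscape. The key step is a hashed memory that is written by the gradient of the loss and forgets slowly. Further results include: (i) a version for the unregularized squared error; (ii) a converse, which makes the characterization exact; and (iii) a proof that on adversarial data the regret of units certifies nothing beyond large-margin linear prediction, whatever the architecture.
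\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Neural networks are trained with algorithms that were designed for convex problems. Balduzzi proposed to explain their success by treating a rectifier network as a \emph{gated game} whose players are the units \cite{balduzzi:16}. Backpropagation hands each unit a gradient, each unit keeps its regret small, and the history of play is then an approximate coarse correlated equilibrium. The appeal of the argument is that it does not care how the weights are initialized, how far they travel, or which no-regret algorithm moves them.

What the argument lacks is a bound on the loss. Veness \emph{et al} pointed out that gated regret says nothing about the quality of the solution \cite{veness:17}. Every critical point is an equilibrium, and bad critical points are common even in shallow rectifier networks \cite{safran:18}. Regret can explain learning only in networks where \textbf{\emph{all equilibria are good}}.

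One would expect this to be a rare property, confined to convex models and a few close relatives. We show that it costs nothing in learning power. If a problem can be learned efficiently from statistical queries, then it can be learned by a polynomial-size rectifier network with no bad equilibria.

\subsection{Open Questions about Equilibria and Learning}

The existing theory leaves three questions open.

\begin{enumerate}[Q1.]
\item \textbf{Does the power of gradient descent depend on its initialization?}

Abbe and Sandon showed that stochastic gradient descent on a suitable network simulates any efficient learner \cite{abbe:20}. Abbe \emph{et al} showed that with large minibatches and limited precision its power is exactly that of statistical queries \cite{abbe:21,kearns:98}. These simulations execute a program along one trajectory, from specified weights and with a specified step size. They say nothing about the rest of weight space.

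\item \textbf{Which problems have a benign landscape?}

Losses without bad critical points or bad local minima have been found, or designed, one model at a time \cite{hardt:18,ge:18}. There are general devices for removing bad local minima \cite{liang:18}, but qualitative benignity does not imply tractability \cite{furman:26}. The useful property is quantitative: a small gradient should force a small loss.

\item \textbf{What is gained from stochastic data?}

The analysis of \cite{balduzzi:16} allows an adversary to pick the examples, and leaves open how to exploit independent sampling. Later regret bounds compare the network with its own Taylor approximations \cite{balduzzi:17} or confine it to a neighborhood of its initialization \cite{chen:21}.
\end{enumerate}

\subsection{Outline}

\subsubsection{A memory that forgets slowly}
A query algorithm walks down an exponentially large tree. The obvious way to turn the tree into a loss is to reward each correct step. But correcting an early mistake forfeits all the rewards collected below it. Each level must then outweigh all later levels together, and the gradients become exponentially small.

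Section~\ref{sec:model} avoids the difficulty by never making the network retract a step. The network keeps a hash table of nodes of the tree and performs regression on the queries of \emph{all} the stored nodes, right or wrong. A weak penalty asks it to store the path that the algorithm would follow if the network's current prediction were the truth. Writing the correct path into the table overwrites a negligible fraction of the copies of any other node. Since regret is controlled unit by unit, the analysis may move only the units on the correct path and leave the rest of the table alone.

\subsubsection{Summary of contribution}
\begin{enumerate}[C1.]
\item \textbf{Theorem~\ref{thm:main}: Every efficient query learner compiles into a rectifier network all of whose equilibria learn.}

The theorem is a single gradient inequality, valid at every setting of the trainable weights. It implies that any no-regret algorithm learns from any initialization (corollary~\ref{cor:ogd}), and that every approximate critical point of the population loss or the training loss is accurate (corollary~\ref{cor:crit}). If the inputs have no heavy atoms, the loss can be the plain squared error of a single output (corollary~\ref{cor:plain}).

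\item \textbf{An exact characterization.}

Proposition~\ref{prop:converse} is the converse. Up to polynomial factors, the problems learnable through equilibria are exactly those learnable from queries.

\item \textbf{Against an adversary, depth is useless.}

Theorem~\ref{thm:adv} shows that if small regret rules out persistent error on adversarial data, then the targets are large-margin linear functions of fixed features. The answer to Q3 is thus the whole gap between kernel methods and statistical query learning.
\end{enumerate}

\subsubsection{Caveat}
As in \cite{abbe:20,abbe:21}, the network is engineered from the algorithm. We make no claim about standard architectures. Most of the weights are frozen, the frozen part computes with polynomially many bits of precision, the trainable weights lie in a box, and the polynomials are large. Regret is measured on linearized losses, as in the gradient game of \cite{balduzzi:16} and the usual analyses of gradient descent, AdaGrad and mirror descent.

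\subsection{Related work}

Besides \cite{abbe:20,abbe:21}, the closest result is Feldman's theorem that query learning under a fixed input distribution can be made monotone \cite{feldman:12}. We borrow his idea of running the learner on the current hypothesis to find a query correlated with the residual. His hypotheses evolve by discrete mutations. Here the improvement must be visible to the gradient of one continuous loss in a fixed number of weights, even when all of those weights are already in use. Malach \emph{et al} relate gradient descent to weak learning by tangent kernels \cite{malach:21}. Vesseron \emph{et al} relate networks to congestion games \cite{vesseron:20}.

The form of our inequality is not new. It is a weighted version of quasar-convexity \cite{hardt:18,ding:24}, and it bounds the price of anarchy much as local smoothness does \cite{roughgarden:15}. What is new is that it can always be arranged. The construction uses several known tools: random rounding of query answers \cite{impagliazzo:22}, polynomial designs \cite{kautz:64,nisan:94}, kernel regression on learned labels \cite{nguyen:21}, and Yarotsky's squaring network \cite{yarotsky:17,guehring:20}.

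\section{Warmup: Adversarial Data}

\subsection{Networks and games}

Inputs lie in $X=\{0,1\}^n$ and labels in $[-1,1]$. A \textbf{rectifier network} is a directed acyclic graph of linear units and rectifiers $\rho(t)=\max(0,t)$. It has $p$ trainable weights $\theta\in\Theta=[-1,1]^p$, and its other weights are frozen. Write $h_\theta(x)$ for its prediction, $\ell(\theta,x,y)$ for its loss, and $\nabla_j\ell$ for the derivative in $\theta_j$ returned by backpropagation. Either convention $\rho'(0)\in\{0,1\}$ may be used.

\begin{defn}[equilibrium]
A distribution over triples $(\theta,x,y)$ is a \textbf{$\gamma$-equilibrium} if
\begin{equation}\label{eq:eq}
\E\big[\nabla_j\ell(\theta,x,y)\cdot(\theta_j-w)\big]\le\gamma
\qquad\text{for all $j\le p$ and $w\in[-1,1]$.}
\end{equation}
It is a \textbf{$\gamma$-equilibrium for $\cD$} if, moreover, $(x,y)$ has law $\cD$ and is independent of $\theta$.
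\end{defn}

These are the coarse correlated equilibria of the gradient game of \cite{balduzzi:16}, with one player per weight. Inactive units receive zero gradient, so the left side of \eqref{eq:eq} is the gated regret against $w$ times the probability of being active. A unit that owns several weights has the sum of their regrets. In the networks we construct, each trainable weight belongs to its own unit.

\subsection{Regret certifies only linear prediction}

An adversary can correlate the examples with the weights. The following theorem assumes only that the network is not wrong on \emph{every} round of an equilibrium. It uses nothing about the architecture or the loss except a bound on the gradients.

\begin{thm}[adversarial guarantees are linear]\label{thm:adv}
Let $F$ be a class of functions $X\to\{\pm1\}$ and suppose $|\nabla_j\ell|\le G$, where $G\ge\gamma>0$. Suppose that, for each $f\in F$, no $\gamma$-equilibrium is supported on the mistakes
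$\{(\theta,x,f(x)):f(x)h_\theta(x)\le0\}$.
Then there are features $\psi:X\to[-1,1]^{2p}$ and probability vectors $\mu_f\in\bR^{2p}$ such that
\[
f(x)\,\big(\mu_f\cdot\psi(x)\big)\ge\frac{\gamma}{4G}\qquad\text{for all $f\in F$ and $x\in X$.}
\]
\end{thm}

\begin{proof}
Let $r(\theta,x,y)\in[-2G,2G]^{2p}$ have entries $\nabla_j\ell\cdot(\theta_j-w)$ for $j\le p$ and $w=\pm1$. By assumption, the convex hull of the vectors $r$ of the mistakes for $f$ misses $(-\infty,\gamma]^{2p}$. Separating the two sets gives a probability vector $\mu_f$ with $\mu_f\cdot r\ge\gamma$ on every mistake for $f$.

Given a probability vector $\mu$, put $\theta(\mu)_j=(\mu_{j,+}-\mu_{j,-})/(\mu_{j,+}+\mu_{j,-})$, with $0/0=0$. Then $\mu\cdot r(\theta(\mu),x,y)=0$ for all $(x,y)$. This is the fixed point used in regret matching \cite{hart:00}.

Fix $x$ and let $U_\pm$ be the convex hull of $\{\mu_f:f(x)=\pm1\}$. If one of the two is empty, a constant vector of signs serves as $\psi(x)$. Otherwise take $\mu_\pm\in U_\pm$ and let $\theta=\theta(\frac12(\mu_++\mu_-))$. Some $y\in\{\pm1\}$ has $yh_\theta(x)\le0$. For $r=r(\theta,x,y)$ we get $\mu_y\cdot r\ge\gamma$, and hence $\mu_{-y}\cdot r\le-\gamma$. Thus $\|\mu_+-\mu_-\|_1\ge\gamma/G$. By duality, some $\psi_0\in[-1,1]^{2p}$ and $c\in[-1,1]$ satisfy $\pm(\mu\cdot\psi_0-c)\ge\gamma/(2G)$ on $U_\pm$. Take $\psi(x)=\frac12(\psi_0-c\mathbf 1)$.
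\end{proof}

For example, decision lists have exponentially small margin in every feature space \cite{buhrman:07}. So no network with polynomial $p$, $G$ and $1/\gamma$ satisfies the hypothesis for decision lists. Yet they are efficiently learnable from statistical queries under every input distribution \cite{kearns:98}, so theorem~\ref{thm:main} below does apply to them.

\section{Query Learners and Memory Networks}\label{sec:model}

From now on the examples are drawn from a distribution $\cD$. Let $f(x)=\E[y\mid x]$ and $\ip{g}{g'}_\cD=\E[g(x)g'(x)]$.

\subsection{Query learners}

\begin{defn}[query learner]
A \textbf{query learner} of size $N$ and tolerance $\tau$ receives a seed made of random bits and unlabeled examples. It adaptively asks $N$ queries $g:X\to[-1,1]$, each answered by a number within $\tau$ of $\ip fg_\cD$, and outputs a hypothesis $X\to[-1,1]$. The values of the queries and the hypothesis are computed in fixed-point binary, from $x$, the seed and the earlier answers, by Boolean circuits of size $N$.

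The learner \textbf{$(\epsilon,\delta)$-learns} $\cD$ if, with probability at least $1-\delta$ over the seed, all valid answers lead to a hypothesis $g$ with $\|g-f\|_\cD^2\le\epsilon$.
\end{defn}

We take $\tau\le1$ to be a power of two and the answers to be multiples of $\tau/2$. For real labels the definition describes correlational statistical queries. For labels $\pm1$ it covers all statistical queries. Indeed, a general query has the form $g_0(x)+yg_1(x)$ \cite{bshouty:02}, and polynomially many unlabeled examples estimate $\E g_0$ simultaneously for all possible transcripts.

A \textbf{node} of depth $k$ is a string $v\in\{\pm1\}^k$. Its children are the strings $v\varsigma$ with $\varsigma=\pm1$.

\begin{lem}[learners are trees]\label{lem:tree}
Let $d=N\log_2(2/\tau)$. There is a rational $\sigma\in(0,1)$ with $1/\sigma=O(d/(\tau\delta))$ for which the following holds. From a query learner one can sample polynomial-size Boolean circuits that compute functions $g_v:X\to[-1,1]$ and thresholds $b_v$ from the nodes $v$ of depth at most $d$. If the learner $(\epsilon,\delta)$-learns $\cD$, then with probability at least $1-\frac32\delta$ there is a path $v^0,\dots,v^d$ from the root, with $v^{k+1}=v^k\varsigma_k$, such that
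\begin{equation}\label{eq:path}
\varsigma_k\big(\ip f{g_{v^k}}_\cD-b_{v^k}\big)\ge5\sigma\quad(k<d)
\qquad\text{and}\qquad\|f-g_{v^d}\|_\cD^2\le\epsilon.
\end{equation}
\end{lem}

\begin{proof}
Sample the seed. Answer each query $g$ by $\log_2(2/\tau)$ steps of bisection on $[-1,1]$. At each step, compare $\ip fg_\cD$ with the midpoint plus a shift, and keep the corresponding half of the interval. If the shifts lie in $[-\tau/2,\tau/2]$, the true value stays within $\tau/2$ of the interval. The final interval has length $\tau$, so its midpoint is a valid answer. A node records the outcomes of the comparisons so far. It determines the current query $g_v$ and shifted midpoint $b_v$, or at depth $d$ the hypothesis $g_v$.

Let $N'$ be the least power of two above $2d/\delta$, and set $\sigma=\tau/(10N')$. Draw one shift per depth, independently and uniformly from $N'$ points spaced $\tau/N'$ apart. Given the earlier shifts, at most one value of the next shift puts the threshold at distance less than $5\sigma$ from the true value. So the margin fails somewhere with probability at most $d/N'\le\delta/2$.
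\end{proof}

We call $v^0,\dots,v^d$ the \textbf{true path}. It depends on the labels and is used only in the analysis.

\subsection{The memory}

The model has parameters $\Lambda\ge1$ and $\lambda\ge4d\Lambda$, an odd prime $q\ge2d^2$, and an integer $m$. They are chosen in section~\ref{sec:main}, in that order.

For each depth $k\in\{1,\dots,d\}$ there is a table of $q^2$ \textbf{slots} indexed by $\mathbb F_q^2$. Slot $s$ holds a trainable \textbf{key} $\kappa_s\in[-1,1]^k$. A node $v$ of depth $k$ is assigned the $q$ slots
\[
S_v=\Big\{\Big(i,\ \textstyle\sum_{l=1}^kv_l\,i^{\,l-1}\Big):i\in\mathbb F_q\Big\}
\]
of table $k$. Its \textbf{mismatch} and \textbf{activity} are
\begin{equation}\label{eq:act}
\Delta_v=\frac1q\sum_{s\in S_v}(k-v\cdot\kappa_s)
\qquad\text{and}\qquad a_v=\Lambda\,\rho(1-2\Delta_v)^4 .
\end{equation}
Since $k-v\cdot\kappa_s=\|\kappa_s-v\|_1$, we have $0\le\Delta_v\le2d$. The root has mismatch $0$ and activity $\Lambda$. A node is \textbf{active} if $a_v>0$.

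\begin{lem}[capacity of the memory]\label{lem:mem}
Two distinct nodes share at most $d$ slots. For any keys, at most $2q$ nodes of each depth are active.
\end{lem}

\begin{proof}
Distinct polynomials of degree less than $d$ agree at fewer than $d$ points. If $\Delta_v<\frac12$, then more than $q/2$ slots satisfy $\|\kappa_s-v\|_1<1$. A slot satisfies this for at most one $v$, and a table has $q^2$ slots.
\end{proof}

\subsection{Memory networks}

Draw unlabeled \textbf{anchors} $x_1,\dots,x_m$ from $\cD$ and give them trainable \textbf{pseudo-labels} $z\in[-1,1]^m$. The trainable weights are $\theta=(z,\kappa)$. Equip $\bR^m$ with the inner product $\ip u{u'}=\frac1m\sum_iu_iu'_i$ and its norm, and identify a function on $X$ with its values on the anchors. Then $z$, $f$ and every $g_v$ have norm at most one.

We use the continuously differentiable step
\[
\chi(t)=2\rho(t)^2-4\rho(t-\tfrac12)^2+2\rho(t-1)^2 .
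\]
It equals $0$ for $t\le0$ and $1$ for $t\ge1$, and $0\le\chi'\le2$.

\begin{defn}[memory network]
Let $K$ be the positive semidefinite operator $r\mapsto\sum_va_v\ip{g_v}rg_v$ on $\bR^m$. Let $Q=(I+K)^{-1}$ and $P=I-Q=KQ$. The \textbf{prediction} is
\[
h_\theta(x)=\sum_vc_vg_v(x),\qquad\text{where }c_v=a_v\ip{g_v}{Qz}.
\]
Its vector of values on the anchors is $u=Pz$. The \textbf{routing weights} are $\pi_v=1$ at the root and
\[
\pi_{v\varsigma}=\pi_v\cdot\chi\big(\varsigma(\ip u{g_v}-b_v)/\sigma-1\big).
\]
The \textbf{regularizer} is
\[
R(\theta)=\ip{Qz}u+\lambda^{-2}W,\qquad\text{where }W=\sum_v\pi_v\Delta_v,
\]
and the loss is $\ell(\theta,x,y)=(h_\theta(x)-y)^2+R(\theta)$.
\end{defn}

Thus $h_\theta$ is ridge regression of the pseudo-labels on the active queries, and $\ip{Qz}u$ is the ridge penalty. The routing weights run the learner with $u$ in place of the target, and $W$ charges for the nodes on that run that are missing from memory.

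All these quantities are continuously differentiable in $\theta$. A dot denotes the derivative along a given direction in weight space. We will often use
\begin{equation}\label{eq:spec}
0\preceq P,Q\preceq I,\qquad QKQ\preceq P,\qquad QKQ\preceq\tfrac14I .
\end{equation}

\begin{prop}[structure of memory networks]\label{prop:struc}
Let $H=4d^3/\sigma$ and $e=z-f$. For all $\theta\in\Theta$:
\begin{enumerate}[1.]
\item \textbf{Loss on the anchors.} The function $L=\|u-f\|^2+R$ equals $J+\lambda^{-2}W$, where
\[J=\ip e{Pe}+\ip f{Qf}.\]
\item \textbf{Routing.} At most one node of each depth has $\pi_v>0$. Moreover $0\le W\le2d^2$, $0\le R\le2$, and $\sum_v|\dot\pi_v|\Delta_v\le H\|\dot u\|$ along any direction.
\item \textbf{Sensitivity.} There is $B=\poly(d,q,\Lambda,1/\sigma)$, independent of $m$, such that $1+\|c\|_1\le B$, and such that $\|\dot c\|_1,|\dot R|\le B$ whenever $\|\dot\theta\|_\infty\le1$.
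\end{enumerate}
\end{prop}

\begin{proof}
1. Since $P^2+QP=P$, we have $\|u-f\|^2+\ip{Qz}u=\ip z{Pz}-2\ip f{Pz}+\|f\|^2=J$.

2. At most one child of a node receives a positive factor. This gives the first claim and the bound on $W$. The bound on $R$ follows from \eqref{eq:spec} and $\lambda\ge4d$. A nonnegative differentiable function has zero derivative where it vanishes, so at most $d$ nodes have $\dot\pi_v\ne0$. Each of them has $|\dot\pi_v|\le2d\|\dot u\|/\sigma$ and $\Delta_v\le2d$.

3. Let $A=3qd\Lambda$. Lemma~\ref{lem:mem} gives $\|c\|_1\le\sum_va_v\le A$. If $\|\dot\theta\|_\infty\le1$, then $\|\dot z\|\le1$ and $|\dot\Delta_v|\le d$. Only active nodes have $\dot a_v\ne0$, so $\|\dot K\|\le\sum_v|\dot a_v|\le8dA$. As $\dot P=-\dot Q=Q\dot KQ$, the derivatives of $Qz$ and $u$ have norm at most $9dA$. Hence $\|\dot c\|_1\le17dA^2$ and $|\dot R|\le18dA+9dAH+d^2$.
\end{proof}

\subsection{Rectifier networks}

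The definition involves sums over exponentially many nodes. We now show that a small rectifier network computes the model, together with its gradient, at every $\theta$.

A \textbf{smooth circuit} of size $N$ has inputs $(\theta,x)$ and at most $N$ gates and inputs in total. Each gate is an affine map with $N$-bit rational coefficients, a squared rectifier $\rho^2$, or a reciprocal. On $\Theta\times X$, all values must be at most $2^N$ in magnitude and all inputs to reciprocals at least $\frac12$.

\begin{lem}[memory networks are small circuits]\label{lem:circ}
A smooth circuit of polynomial size, constructible in polynomial time, computes $h_\theta(x)$ and $R(\theta)$ exactly on $\Theta\times X$.
\end{lem}

\begin{proof}
Squared rectifiers compute squares, products and $\chi$. They therefore simulate Boolean circuits, with $\mathrm{NAND}(a,b)=1-ab$, and the simulation stays in $[0,1]$ on fractional inputs. Let $\sg(t)=2\chi(2t+\frac12)-1$, which lies in $[-1,1]$ and equals the sign of $t$ when $|t|\ge\frac14$.

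\emph{The kernel.} We first compute $\mathcal K(x,x')=\sum_va_vg_v(x)g_v(x')$. Put
\[
\conf(\kappa_s,v)=\prod_l\chi(4v_l\kappa_{s,l}-1),\qquad Z_v=\sum_s\mathbf 1[s\in S_v]\conf(\kappa_s,v),
\]
where $s$ ranges over the table of $v$. Given the bits of $v$, small circuits compute $\mathbf 1[s\in S_v]$, $g_v(x)$, $\Delta_v$, $a_v$ and $Z_v$. For each slot $s$, feed these circuits the possibly fractional vector $v=\sg(\kappa_s)$ and form
\begin{equation}\label{eq:slot}
\mathbf 1[s\in S_v]\,\conf(\kappa_s,v)\cdot\frac{a_v\,g_v(x)\,g_v(x')}{Z_v+\rho(1-Z_v)^2}.
\end{equation}
The denominator is always at least $\frac34$. If $\conf(\kappa_s,\sg(\kappa_s))>0$, then every $|\kappa_{s,l}|$ exceeds $\frac14$, so $\sg(\kappa_s)$ is a node. Conversely, a node $v$ with $\conf(\kappa_s,v)>0$ equals $\sg(\kappa_s)$. An active node has a slot with $\|\kappa_s-v\|_1<\frac12$, so $Z_v\ge1$ and its denominator is $Z_v$. Summing \eqref{eq:slot} over all slots thus counts each active node other than the root with total weight one. Adding the root's term gives $\mathcal K(x,x')$.

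\emph{The regression.} The matrix of $K$ is $(\mathcal K(x_i,x_j)/m)_{ij}$. Gaussian elimination on $I+K\succeq I$ has all pivots at least one and yields $r=Qz$. Then $u=z-r$ and $h_\theta(x)=\frac1m\sum_i\mathcal K(x,x_i)r_i$.

\emph{The routing.} Start with $v$ the root and $\pi=1$. At each depth compute $t=(\ip u{g_v}-b_v)/\sigma$, append $\sg(t)$ to $v$, multiply $\pi$ by $\chi(t-1)+\chi(-t-1)$, and add $\pi\Delta_v$ to a running total. While $\pi>0$, all appended bits are exact and $\pi=\pi_v$. Once $\pi=0$, all routing weights at that depth and below vanish. The total is therefore $W$.

Every intermediate value is at most $2^{\poly}$ in magnitude, including those computed from fractional bits.
\end{proof}

\begin{lem}[smooth circuits are rectifier networks]\label{lem:relu}
Given a smooth circuit of size $N$ and an integer $b$, one can construct in time $\poly(N,b)$ a rectifier network whose outputs and backpropagated derivatives are within $2^{-b}$ of the circuit's outputs and derivatives at every point of $\Theta\times X$. The trainable weights are the biases of $p$ linear units with no other input.
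\end{lem}

\begin{proof}
Let $Y=2^{N+1}$. Regard $\rho^2$ as a function on $[-Y,Y]$ and the reciprocal as a function on $[\frac14,Y]$. Suppose some gates are replaced by subnetworks whose values and backpropagated derivatives are correct to within $2^{-b'}$ on these intervals. Backpropagation sums products of local derivatives over paths, so its result can also be computed in a forward sweep. The exact derivatives are at most $2^{\poly(N)}$, and the gates and their derivatives are $2^{O(N)}$-Lipschitz. By induction over the gates, all errors are at most $2^{\poly(N)-b'}$. For a large enough polynomial $b'$ this also keeps the arguments inside the intervals. It remains to supply the replacements.

First remove the reciprocals. With $t'=1-t/Y\in[0,1-\frac1{4Y}]$,
\[
\frac1Y\prod_{i<k}\big(1+(t')^{2^i}\big)=\frac{1-(t')^{2^k}}t .
\]
The left side takes $O(k)$ products. It approximates $1/t$ and its derivative to within $2^{-b'}$ for some $k=\poly(N,b')$. The result is a smooth circuit without reciprocals, for which we redefine $N$ and $Y$.

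Now remove the squared rectifiers. Let $T(t)=2t-4\rho(t-\frac12)$ on $[0,1]$. The function $\mathrm{sq}_k(t)=t-\sum_{i=1}^k4^{-i}T^{\circ i}(t)$ is the linear interpolant of $t^2$ at the multiples of $2^{-k}$ \cite{yarotsky:17}. An orbit of $T$ that reaches $\frac12$ continues $1,0,0,\dots$, so at most one rectifier is at its kink. Backpropagation therefore returns a one-sided slope of $\mathrm{sq}_k$, which is within $2^{-k}$ of $2t$. Replace $\rho(t)^2$ by $Y^2\mathrm{sq}_k(\rho(t)/Y)$. The error is at most $Y^24^{-k}$ in the value and $Y2^{-k}$ in the derivative, including at $t=0$.
\end{proof}

\section{Deep Learning without Bad Equilibria}\label{sec:main}

\subsection{A local-to-global optimality guarantee}

Define the \textbf{excess loss} $\err(\theta)=\|h_\theta-f\|_\cD^2+R(\theta)$. It is the population loss minus the variance of the label noise. It is nonnegative, and it bounds the prediction error.

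\begin{thm}[all equilibria learn]\label{thm:main}
Let $\cA$ be a query learner of size $N$ and tolerance $\tau$, and let $\eta,\delta\in(0,1)$. A randomized procedure, given $\cA$ and unlabeled examples, builds a rectifier network with outputs $h_\theta(x)$ and $R(\theta)\ge0$ and loss $\ell=(h_\theta(x)-y)^2+R(\theta)$. The running time, the size of the network, a bound $G$ on $|\nabla_j\ell|$, and the numbers $C$ and $m$ below are all $\poly(n,N,1/\tau,1/\eta,1/\delta)$.

Suppose $\cA$ $(\epsilon,\delta)$-learns $\cD$. Then, with probability at least $1-2\delta$ over the construction, there are $\theta^*\in\Theta$ and $\omega_j\ge0$ with $\sum_j\omega_j\le C$ such that
\begin{equation}\label{eq:main}
\err(\theta)\le\epsilon+\eta+\sum_{j=1}^p\omega_j\,\E_{\cD}\big[\nabla_j\ell(\theta,x,y)\big]\,(\theta_j-\theta_j^*)
\qquad\text{for every }\theta\in\Theta .
\end{equation}
Consequently, every $\gamma$-equilibrium for $\cD$ satisfies $\E\,\err(\theta)\le\epsilon+\eta+C\gamma$.

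With probability at least $1-\delta$ over a training set of $m$ fresh examples, \eqref{eq:main} also holds with $\E_\cD$ replaced by the training average.
\end{thm}

The proof examines one deviation. The pseudo-labels move quickly towards the target, the keys of the true path move towards their nodes, and all other keys stay where they are:
\begin{equation}\label{eq:dir}
\dot z=\lambda(f-z),\qquad
\dot\kappa_s=\begin{cases}v^k-\kappa_s&\text{if }s\in S_{v^k}\text{ for some }k,\\0&\text{else.}\end{cases}
\end{equation}
Dots refer to this direction from now on. We begin with its effect on the memory. Define
\[
\zeta=\frac{2d^2}q,\qquad\alpha=\frac{2^{14}d\Lambda}{\lambda^3},\qquad\beta=2\sqrt\zeta+32\Lambda d^3\zeta^{3/2}.
\]

\begin{lem}[the memory forgets slowly]\label{lem:slow}
Along \eqref{eq:dir}, nodes on the true path have $\dot\Delta_v=-\Delta_v$, and all other nodes have $|\dot\Delta_v|\le\zeta$. Moreover $\dot P=M+M'$, where $M$ and $M'$ are symmetric and
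\[
0\preceq M\preceq\tfrac\lambda4P+\alpha I,\qquad\|M\|\le\lambda,\qquad\|M'\|\le\beta .
\]
\end{lem}

\begin{proof}
The claim for the true path is immediate from \eqref{eq:act}. Any other node shares at most $d$ slots with the true node of its depth, and $|v\cdot\dot\kappa_s|\le2d$ on each of them.

Write $t_v=\rho(1-2\Delta_v)\in[0,1]$, so that $a_v=\Lambda t_v^4$ and $\dot a_v=-8\Lambda t_v^3\dot\Delta_v$. Split $\dot P=Q\dot KQ$ into the contribution $M$ of the true path and the contribution $M'$ of the other nodes. We use the inequality $t^3\le t^4/t_0+t_0^3$, valid for $t\ge0$ and $t_0>0$.

On the true path, $0\le\dot a_v=8\Lambda t_v^3\Delta_v\le4\Lambda t_v^3$, because $\Delta_v<\frac12$ whenever $t_v>0$. The root does not contribute. Hence $M\succeq0$ and $\|M\|\le4d\Lambda\le\lambda$. Taking $t_0=16/\lambda$ gives $\dot a_v\le\frac\lambda4a_v+\alpha/d$. So $M\preceq\frac\lambda4QKQ+\alpha I$, and \eqref{eq:spec} applies.

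Off the path, taking $t_0=\sqrt\zeta$ gives $|\dot a_v|\le8\sqrt\zeta\,a_v+8\Lambda\zeta^{5/2}$. Only active nodes contribute, and by lemma~\ref{lem:mem} there are at most $2qd=4d^3/\zeta$ of them. Thus $\pm M'\preceq8\sqrt\zeta\,QKQ+32\Lambda d^3\zeta^{3/2}I\preceq\beta I$.
\end{proof}

The deviation can increase the loss in three ways. It erodes stored nodes that may be useful, it exposes wrong pseudo-labels to newly active queries, and it reroutes the penalty $W$. Lemma~\ref{lem:slow} makes the first effect negligible. The next lemma pays for the other two out of the decrease in $J$.

\begin{lem}[the deviation is profitable]\label{lem:descent}
Along \eqref{eq:dir},
\begin{equation}\label{eq:descent}
-\lambda^2\dot L\ \ge\ \frac{\lambda^3}2\ip e{Pe}+\sum_{k=1}^d\pi_{v^k}\Delta_{v^k}-\xi,
\end{equation}
where
\[
\xi=\frac{4H^2+2^{16}d\Lambda+2^8H\sqrt{d\Lambda}}\lambda+(5\lambda^2+H)\beta+d\zeta .
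\]
\end{lem}

\begin{proof}
Let $\Gamma=\lambda\ip e{Pe}+\ip f{Mf}$, a sum of two nonnegative terms. We have $\dot e=-\lambda e$, $\dot Q=-\dot P$ and $\|e\|\le2$. By lemma~\ref{lem:slow},
\[
-\dot J=2\lambda\ip e{Pe}-\ip e{\dot Pe}+\ip f{\dot Pf}\ge\Gamma-4\alpha-5\beta .
\]
Next, $\dot u=-\lambda Pe+Mf+Me+M'z$. Using $P^2\preceq P$ and $M^2\preceq\lambda M$,
\[
\|\lambda Pe\|^2\le\lambda\Gamma,\qquad\|Mf\|^2\le\lambda\Gamma,\qquad\|Me\|^2\le\lambda\big(\tfrac14\Gamma+4\alpha\big).
\]
Therefore $\|\dot u\|\le\frac52\sqrt{\lambda\Gamma}+2\sqrt{\lambda\alpha}+\beta$. By proposition~\ref{prop:struc}.2 and lemma~\ref{lem:slow},
\[
\dot W\le H\|\dot u\|-\sum_k\pi_{v^k}\Delta_{v^k}+d\zeta .
\]
Since $\lambda^2\dot L=\lambda^2\dot J+\dot W$, these bounds combine to give
\[
-\lambda^2\dot L\ge\lambda^2\Gamma-\tfrac52H\sqrt{\lambda\Gamma}+\sum_k\pi_{v^k}\Delta_{v^k}
-\lambda^2(4\alpha+5\beta)-H\big(2\sqrt{\lambda\alpha}+\beta\big)-d\zeta .
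\]
Finally, use $\frac52H\sqrt{\lambda\Gamma}\le\frac12\lambda^2\Gamma+4H^2/\lambda$ and $\Gamma\ge\lambda\ip e{Pe}$, and substitute for $\alpha$.
\end{proof}

We can now fix the parameters. Set $\Lambda=\lceil\max(3/\sigma^2,72/\eta)\rceil$. Choose an integer $\lambda\ge4d\Lambda$ so that the first term of $\xi$ is at most $\eta/160$. Then choose $q$ so that the other two terms sum to at most $\eta/160$. All three parameters are polynomially bounded, and $\xi\le\eta/80$.

\begin{lem}[small profit implies small loss]\label{lem:anchor}
Suppose $\varsigma_k(\ip f{g_{v^k}}-b_{v^k})\ge4\sigma$ for all $k<d$, in the inner product of the anchors. Then, at every $\theta\in\Theta$,
\begin{equation}\label{eq:anchor}
L\le\|f-g_{v^d}\|^2+\frac\eta2-20\lambda^2\dot L .
\end{equation}
\end{lem}

\begin{proof}
Call $\theta$ \emph{settled} if $\ip e{Pe}\le1/\Lambda$ and $\Delta_{v^k}\le\frac14$ for all $k$. Note that $\Delta_v\le\frac14$ implies $a_v\ge\Lambda/16$, and that $\lambda^{-2}W\le1/\Lambda$ always holds.

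\emph{Suppose $\theta$ is not settled.} We claim that $-\lambda^2\dot L\ge\frac14-\xi$. If $\ip e{Pe}>1/\Lambda$, the first term of \eqref{eq:descent} suffices. Otherwise let $k$ be the least index with $\Delta_{v^k}>\frac14$, and let $v=v^l$ with $l<k$. By \eqref{eq:spec},
\[
\tfrac\Lambda{16}\ip{g_v}{Qf}^2\le\ip{Qf}{KQf}\le\tfrac14 .
\]
Also $u-f=Pe-Qf$ and $\|Pe\|\le\Lambda^{-1/2}$. Hence $|\ip{u-f}{g_v}|\le3\Lambda^{-1/2}\le2\sigma$. So $u$ passes each of the first $k$ comparisons of the true path with margin at least $2\sigma$, and $\pi_{v^k}=1$. The sum in \eqref{eq:descent} then exceeds $\frac14$, which proves the claim. Since $J\le\|e\|^2+\|f\|^2\le5$, we get
\[
L\le5+1/\Lambda\le1/\Lambda+20\xi-20\lambda^2\dot L,
\]
which implies \eqref{eq:anchor}.

\emph{Suppose $\theta$ is settled.} Write $g=g_{v^d}$, $a=a_{v^d}$ and $r=Qf$. Then $\ip fr=\ip{(I+K)r}r\ge\|r\|^2+a\ip gr^2$. By Cauchy--Schwarz,
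\[
\ip fr=\ip{f-g}r+\ip gr\le\big(\|f-g\|^2+1/a\big)^{1/2}\ip fr^{1/2}.
\]
Thus $\ip f{Qf}\le\|f-g\|^2+16/\Lambda$, and $L\le\|f-g\|^2+18/\Lambda\le\|f-g\|^2+\eta/4$. By \eqref{eq:descent}, $-20\lambda^2\dot L\ge-20\xi\ge-\eta/4$, and \eqref{eq:anchor} follows.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Sample the tree of lemma~\ref{lem:tree} and choose $\Lambda,\lambda,q$ as above. Take $B$ from proposition~\ref{prop:struc}.3, which does not depend on $m$. Set
\[
\nu=\min\Big(\sigma,\frac\eta{700\lambda^3B^2}\Big),\qquad m=\Big\lceil\frac2{\nu^2}\ln\frac{4^{d+2}}\delta\Big\rceil .
\]
There are $2^{d+1}$ functions in the list consisting of $f$ and the $g_v$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all their pairwise inner products on the anchors are within $\nu$ of the values under $\cD$. Assume this event and \eqref{eq:path}. Together they have probability at least $1-2\delta$. Then lemma~\ref{lem:anchor} applies, and $\|f-g_{v^d}\|^2\le\epsilon+\nu$.

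Let $\cD'$ be any distribution under which all the moments $\E[g_vg_{v'}]$ and $\E[yg_v]$ are within $\nu$ of their values under $\cD$. This includes $\cD$ itself and, with probability at least $1-\delta$, the training set. Let $L'=\E_{\cD'}\ell$. Each of $\err$, $L$ and $L'$ is $R$ plus a quadratic polynomial in $c$ whose coefficients are the corresponding moments. The direction \eqref{eq:dir} has $\|\dot\theta\|_\infty\le2\lambda$. So proposition~\ref{prop:struc}.3 gives
\[
|\err-L|\le\nu(1+\|c\|_1)^2\le\nu B^2,\qquad
|\dot L'-\dot L|\le4\nu(1+\|c\|_1)\|\dot c\|_1\le8\nu\lambda B^2 .
\]
Substituting into \eqref{eq:anchor} yields
\begin{equation}\label{eq:pop}
\err\le\epsilon+\tfrac34\eta-20\lambda^2\dot L' .
\end{equation}

Let $\theta^*$ have pseudo-labels $f(x_i)$, the key $v^k$ in each slot of $S_{v^k}$, and zeros elsewhere. Let $\omega_j$ be $20\lambda^3$ on the pseudo-labels, $20\lambda^2$ on the keys of the true path, and zero elsewhere. Then $-20\lambda^2\dot L'=\sum_j\omega_j\,\partial_jL'\cdot(\theta_j-\theta_j^*)$, and $\sum_j\omega_j\le C:=20(\lambda^3m+\lambda^2qd^2)$. This proves \eqref{eq:main} for the memory network, with $\eta/4$ to spare. Proposition~\ref{prop:struc}.3 also gives $|\partial_j\ell|\le3B^2$.

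Finally, apply lemmas~\ref{lem:circ} and \ref{lem:relu}, and add $2^{-b}$ to the second output to keep it nonnegative. Both sides of \eqref{eq:main} change by at most $2^{-b}\poly(B,C)$, uniformly in $\theta$. A polynomial $b$ makes the total change less than $\eta/4$, and we may take $G=4B^2$. The statement about equilibria follows by averaging \eqref{eq:main} over $\theta$ and applying \eqref{eq:eq} with $w=\theta_j^*$.
\end{proof}

\subsection{Gradient descent}

In the next two corollaries, the network is one for which \eqref{eq:main} holds.

\begin{cor}[any optimizer, any initialization]\label{cor:ogd}
Train on one fresh example per round, starting from any $\theta^1\in\Theta$. Suppose each player's expected average regret over $T$ rounds, against any fixed weight, is at most $\gamma_T\ge0$. Then
\[
\frac1T\sum_{t=1}^T\E\,\err(\theta^t)\le\epsilon+\eta+C\gamma_T .
\]
Projected stochastic gradient descent with step sizes $2/(G\sqrt t)$ has $\gamma_T=3G/\sqrt T$.
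\end{cor}

\begin{proof}
The weights $\theta^t$ are independent of the example at round $t$. So the law of $(\theta^t,x^t,y^t)$, with $t$ uniform, is a $\gamma_T$-equilibrium for $\cD$. The last claim is the standard regret bound for online gradient descent \cite{zinkevich:03}, applied to each coordinate.
\end{proof}

The players need not use the same algorithm. Nor does the network need to be reset if the target changes to another that $\cA$ learns under the same input distribution, because the construction never sees a label.

\subsection{Critical points}

Call $\theta$ \textbf{$\gamma$-critical} if $\E[\nabla_j\ell]\cdot(\theta_j-w)\le\gamma$ for all $j$ and all $w\in[-1,1]$. This is the first-order condition on a box. It holds in particular if the gradient has norm at most $\gamma/2$.

\begin{cor}[the landscape is benign]\label{cor:crit}
Every $\gamma$-critical point of the population loss has $\err\le\epsilon+\eta+C\gamma$, and every local minimum on $\Theta$ has $\err\le\epsilon+\eta$. With probability at least $1-\delta$, the same bounds hold at the critical points and local minima of the training loss.
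\end{cor}

\begin{proof}
The claims about critical points are immediate from \eqref{eq:main}. Suppose $\err(\theta)>\epsilon+\eta$, and consider the feasible direction $(\omega_j(\theta_j^*-\theta_j))_j$. Since $\err$ is continuous and the gradients are bounded, \eqref{eq:main} shows that the backpropagated derivative in this fixed direction is below a negative constant on a neighborhood of $\theta$ in $\Theta$. The outputs are continuous and piecewise linear in the weights, so backpropagation returns the gradient almost everywhere. By Fubini's theorem and continuity, the loss strictly decreases from $\theta$ in this direction. So $\theta$ is not a local minimum.
\end{proof}

The theorem reaches well beyond models with fixed features.

\begin{eg}[staircases]
Identify bits with signs, let $x$ be uniform, and let $k=n/2$. Consider the staircases $f=\frac1k\sum_{l\le k}x_{i_1}\cdots x_{i_l}$ with distinct unknown indices \cite{abbe:21s}. The indices can be found one at a time with $nk$ queries of tolerance $1/(3k)$, so theorem~\ref{thm:main} applies with negligible $\epsilon$.

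Now suppose a linear space approximates every staircase to squared error $1/(4k^2)$. Pair the staircases that share $i_1<\dots<i_{k-1}\le n-2$ and end in $n-1$ and $n$ respectively. The differences within pairs are orthogonal, have squared norm $2/k^2$, and lie within $1/k$ of the space. So its dimension is at least $\frac12\binom{n-2}{k-1}$.
\end{eg}

\subsection{Removing the regularizer}

The regularizer can be hidden in the prediction as pseudorandom noise.

\begin{cor}[plain squared error]\label{cor:plain}
There is an inverse polynomial in the parameters of theorem~\ref{thm:main} with the following property. If every input has probability below it, one can build a rectifier network with a single output $o_\theta(x)$ and loss $(o_\theta(x)-y)^2$ that satisfies \eqref{eq:main} for $\cD$, with $\err=\|o_\theta-f\|_\cD^2$ and with $3\eta$ in place of $\eta$. The size, $G$ and $C$ remain polynomial, and the construction succeeds with probability at least $1-3\delta$.
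\end{cor}

\begin{proof}
Let $k=d+1+\lceil\log_2(1/\delta)\rceil$. Let $\phi:X\to\{\pm1\}$ be $2k$-wise independent, for instance one bit of a random polynomial of degree less than $2k$ over $\mathbb F_{2^n}$. Fix $\nu'>0$ and suppose every input has probability at most $\nu'^2/(4k)$. For $|g|\le1$, Khintchine's inequality gives $\E\ip\phi g_\cD^{2k}\le(\nu'^2/2)^k$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $|\ip\phi g_\cD|\le\nu'$ for $g=f$ and for every $g=g_v$.

Let $S$ be a polynomial that approximates $\sqrt{t+\eta}$ and its derivative to within $\nu'$ on $[0,2]$. Truncating the binomial series of the square root about $4$ gives one of degree $\poly(1/\eta,\log(1/\nu'))$. Starting from the memory network, put $o_\theta=h_\theta+S(R)\phi$. Then
\[
\|o_\theta-f\|_\cD^2=\|h_\theta-f\|_\cD^2+S(R)^2+2S(R)\ip\phi{h_\theta-f}_\cD .
\]
By proposition~\ref{prop:struc}, this differs from $\|h_\theta-f\|_\cD^2+R+\eta$ by at most $\nu'\poly(B,\lambda,1/\eta)$, both in value and in derivative along \eqref{eq:dir}. Choose an inverse polynomial $\nu'$ so that the resulting error in \eqref{eq:pop} is at most $\eta$. A small smooth circuit computes $o_\theta$, and lemma~\ref{lem:relu} finishes the proof as before.
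\end{proof}

\subsection{A converse}

\begin{prop}[good equilibria yield a query learner]\label{prop:converse}
Suppose a randomized procedure uses time $N$ and unlabeled examples to build a rectifier network with loss $(h_\theta(x)-y)^2+R(\theta)$ and $|\nabla_j\ell|\le G$. Suppose that, with probability at least $1-\delta$, every $\gamma$-equilibrium for $\cD$ has $\E\|h_\theta-f\|_\cD^2\le\epsilon$. Then $\cD$ is $(\epsilon+\gamma,2\delta)$-learned by a query learner that does not depend on $\cD$, and whose size and inverse tolerance are $\poly(n,N,G,1/\gamma,1/\delta)$.
\end{prop}

\begin{proof}
The gradient $\nabla_j\ell$ is affine in $y$, with both coefficients bounded by $G$. Its mean is therefore a label-free expectation plus a correlation with $f$. Run projected gradient descent, estimating the first term from unlabeled examples and the second by a query, to total accuracy $\gamma/4$ per coordinate. With a fixed dyadic step size and rounded estimates, the iterates stay on a grid of $2^{\poly}$ points. So one unlabeled sample of polynomial size serves for all possible iterates, with probability at least $1-\delta$.

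After $O(1+G^2/\gamma^2)$ rounds, each coordinate has average regret at most $\gamma/2$ on the estimated gradients, and hence at most $\gamma$ on the true ones. The uniform distribution on the iterates is thus a $\gamma$-equilibrium for $\cD$. Output the average of their predictions, clipped to $[-1,1]$ and rounded. By convexity, its error before rounding is at most $\epsilon$.
\end{proof}

\section{Conclusion}

Gated games reduce the training of a network to the regret of its units. This paper has determined how much that reduction can certify. On adversarial data it certifies only large-margin linear prediction. On stochastic data, with unlabeled examples available, it certifies exactly what can be learned from queries. Thus a landscape without bad critical points, on which every no-regret method works from every starting point, is available whenever an efficient query algorithm is.

The construction depends on an explicit memory in which writing one feature barely disturbs the others. Whether width or sparse routing gives standard architectures a similar property remains open.

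\end{document}
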